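# Two Neurons Suffice: Undecidability Thresholds for Recurrent Weighted Language Recognizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many neurons it takes for the basic questions about single-layer ReLU recurrent neural networks (RNNs) with rational weights and softmax output to become undecidable. Consistency and equivalence are undecidable with two neurons and decidable with one. The existence of a string above a given weight is undecidable with three neurons and decidable with two, even for inconsistent networks. Minimization is undecidable with three neurons and decidable with one. In every undecidability result the alphabet and the weights are fixed, and only the start state varies.

## 1 Introduction

An RNN language model assigns a weight to each string by multiplying its next-token predictions. Chen et al. (2018) proved that consistency, best string, equivalence and minimization are undecidable for single-layer ReLU models. Marzouk and de la Higuera (2020) added equivalence between such a model and a weighted automaton.

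These proofs embed the Turing machine simulation of Siegelmann and Sontag (1995), whose universal network has 886 saturated linear units, each costing two ReLUs. Smaller universal networks, with 25 or 40 units (Indyk, 1995; Chung and Siegelmann, 2021), still leave dozens of neurons. The lower counts we know of concern richer models: nine higher-order neurons (Siegelmann and Margenstern, 1999), or iterated deep networks of width three or four (Bournez et al., 2025, 2026). Undecidability in the plane is known for piecewise affine maps (Koiran et al., 1994) and for families of affine maps (Tang et al., 2026), where each piece or map may have its own matrix. A two-neuron RNN has a single $2\times2$ matrix, and its input selects only a bias.

We ask at what size each problem becomes undecidable:

- Consistency: Do the weights of all strings sum to one?
- Highest-weighted string: Does some string exceed a given weight?
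- Equivalence: Do two networks agree on every string?
- Minimization: Is there an equivalent network of a given size?

**Theorem 1.** *The following bounds on the number of neurons hold.*

| Problem | Decidable up to | Undecidable from |
|---|---|---|
| Consistency | 1 | 2 |
| Best string | 2 | 3 |
| Equivalence | 1 | 2 |
| Minimization | 1 | 3 |

The first three rows are optimal. We leave minimization with two neurons open. Our reductions use a fixed but large alphabet, whereas those of Chen et al. use one letter.

## 2 Definitions and notations

We use the model of Chen et al. Let $\Sigma$ be a nonempty finite alphabet, let $\dashv$ be the end marker, and put $\Sigma_\dashv=\Sigma\cup\{\dashv\}$. Write $\sigma(x)=\max(0,x)$, applied componentwise.

An RNN $R$ with $n$ neurons has states and logits
$$h(sa)=\sigma(Wh(s)+b_a)\in\mathbb Q^n\quad(a\in\Sigma),\qquad \ell_a(s)=E_a\cdot h(s)+E'_a\quad(a\in\Sigma_\dashv),$$
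with rational parameters. The *start state* $h(\varepsilon)$ is the state after the start marker. Any nonnegative rational vector can serve, by using it as the bias of that marker with initial activation zero. We set
$$p(a\mid s)=\frac{e^{\ell_a(s)}}{\sum_{a'\in\Sigma_\dashv}e^{\ell_{a'}(s)}},\qquad P(\varepsilon)=1,\qquad P(sa)=P(s)\,p(a\mid s).$$
The weight of $s$ is $R(s)=P(s)\,p(\dashv\mid s)$. Subtracting $\ell_\dashv$ from all logits changes no weight. If $\ell_\dashv=0$, we call the logits *normalized*.

We use two published results.

**Fact A** (Hermite's theorem that $e$ is transcendental). The numbers $e^r$ with $r\in\mathbb Q$ are linearly independent over $\mathbb Q$. Hence the sign of a rational combination of them is computable, and the numbers $R(s)$ and $P(s)$ can be compared exactly with rationals and with each other.

**Fact B** (Ouaknine and Worrell, 2014). It is decidable whether all terms of a rational linear recurrence sequence of order at most five are nonnegative.

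Fix a deterministic one-tape Turing machine $U$ whose halting problem on inputs $w\in\{0,1\}^+$ is undecidable. Its tape is unbounded to the left only, and its head never leaves the tape. The input occupies the rightmost cells. The machine starts on the first input letter in a nonhalting state.

## 3 Consistency

Consistency of probabilistic context-free grammars can be studied through a finite matrix (Booth and Thompson, 1973). For RNNs, such an analysis stops at one neuron.

**Consistency:** Decide whether a given RNN $R$ satisfies $\sum_sR(s)=1$.

### A two-neuron machine

We store words in the digits of rational numbers, as Siegelmann and Sontag do. Expansion makes a wrong input symbol irreparable, a device also used by Tang et al. (2026). The new step is to use a matrix with eigenvalues $1$ and $-B$. One eigendirection retains a stored word while the other shifts it. A single ReLU clipping then overlays the word with its shifted copy, so that consecutive configurations of $U$ can be compared.

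Identify a finitely supported integer sequence $\xi$ with the polynomial $\sum_i\xi_iZ^i$, and put $\xi^{(j)}=(\xi_j,\xi_{j+1},\dots)$. Its $j$-th *overlay* is
$$M_j(\xi)=(1+Z+Z^2)\,\xi-(1+Z)\,\xi^{(j)}.$$
For a word $d=d_0\cdots d_{n-1}$ over $\Gamma=\{1,\dots,m\}$, let $\hat d=(d_0,0,d_1,0,\dots)$. The entries of $\hat d$ and $M_j(\hat d)$ lie in $\Delta=\{-3m,\dots,3m\}$. The following coding of computation histories is proved in the appendix.

**Lemma 2.** *There are $m$, a finite automaton $\mathcal A$ over $\Delta$, and a computable map $w\mapsto v_w\in\Gamma^+$ with these properties.*

1. *If $U$ halts on $w$, then for some $d\in\Gamma^*v_w$ and $j\ge1$, $\mathcal A$ accepts a prefix of $M_j(\hat d)$ containing all its nonzero entries.*
2. *Otherwise $\mathcal A$ accepts no prefix of any such $M_j(\hat d)$.*

We may assume that $\mathcal A$ has one final state $0$ without outgoing transitions, one initial state $\iota=\omega+1$ without incoming transitions, and further states $2,\dots,\omega-1$. The unused numbers $\omega$ and $1$ denote a writing phase and a shifting phase. Let $\mathcal T$ consist of the transitions $(q,d,q')$ of $\mathcal A$ together with $(\omega,d,1)$ and $(1,d,1)$ for all $d\in\Delta$. Every triple in $\mathcal T$ has $q\ge1$ and $q'<\omega$. Set
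$$L=6m+2,\quad K=(\iota+1)L,\quad B=50K,\quad z=-1/B,\quad \alpha=z^2,\quad \theta=-z-z^2\in(0,1).$$
Put $g_q=2K-qL$ for $q<\omega$ and $g_\omega=g_\iota=0$. Then $g_q$ is nonincreasing in $q$.

Each input symbol has parameters $(k,\tau,c)$ and acts on points $(x,u)$ by
$$x'=x-(1-\alpha)u+c,\qquad u'=\min\{x',\ \tau-B(u-k)\}.\tag{1}$$

| Symbol | $k$ | $\tau$ | $c$ |
|---|---|---|---|
| write $d\in\Gamma$ | $\omega L+3m+1$ | $0$ | $(1-\alpha)\omega L+d$ |
| read $(q,d,q')\in\mathcal T$ | $qL+d$ | $q'L$ | $2K-g_q-\alpha qL+(1+z)d$ |
| merge | $L+3m+1$ | $0$ | $\iota L-2K+(1-\alpha)L$ |
| $\uparrow$ | $0$ | $0$ | $1$ |
| $\downarrow$ | $0$ | $0$ | $-4K$ |

Every symbol has $0\le k\le K-1$, $0\le\tau\le K$ and $|c|\le4K$.

With $y=x-u$, equation (1) becomes
$$x'=\alpha x+(1-\alpha)y+c,\qquad y'=\sigma\bigl((\alpha+B)x+(1-\alpha-B)y+c-\tau-Bk\bigr).$$
Thus, for any constant $C$, two ReLU neurons holding $x+C$ and $y$ follow (1) as long as $x\ge-C$. We call this network $\mathcal N_C$.

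Let $[\xi]=\sum_i\xi_iz^i$. If the entries of $\xi$ lie in $\Delta$, then $|[\xi]-\xi_0|\le3m/(B-1)\le\frac12$. For such $\xi$, the *configuration* $\langle q,\xi,j\rangle$ is the point
$$u=qL+[\xi^{(j)}],\qquad x=qL+g_q+(1-\theta)[\xi]+\theta[\xi^{(j)}],$$
where we require $j=0$ if $q\ge\omega$. Every configuration with $q\ge1$ satisfies
$$0<u<K,\qquad x\le3K,\qquad y\ge0,\qquad |y-g_q|<L.\tag{2}$$

**Lemma 3.** *Start (1) at $\langle\omega,\hat v_w,0\rangle$.*

1. *If $U$ halts on $w$, some string leads through points with $x>0$ to a point with $u=0$ and $K\le x\le3K$.*
2. *Otherwise every reachable point has $x\ge-4K$, and along every infinite string $y\le3K$ holds infinitely often.*

*Proof.* We first identify a trap. Let
$$T_+=\{x\ge u\ge K\},\qquad T_-=\{u\le-20K,\ x\ge-4K\}.$$
If $y\ge0$ and $u\ge k+\frac12$, then $x'=y+\alpha u+c\ge-4K$ and $u'\le K-25K$, so the successor lies in $T_-$. In particular, every symbol maps $T_+$ into $T_-$. From $T_-$ we get $x'\ge-4K+19K-4K>K$ and $\tau-B(u-k)>K$. Hence every symbol maps $T_-$ into $T_+$.

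Now apply a symbol to $\langle q,\xi,j\rangle$ with $q\ge1$. The integer $\kappa=qL+\xi_j$ satisfies $|u-\kappa|\le\frac12$.

**Case 1: $k<\kappa$.** Then $u\ge k+\frac12$, so the successor lies in $T_-$.

**Case 2: $k=\kappa$.** The sets $qL+\Delta$ for $q\ge1$ are disjoint. They contain neither $0$ nor any number congruent to $3m+1$ modulo $L$. So the symbol is a read $(q,\xi_j,q')$. Using $\theta-(1-\alpha)=-(1+z)$ and $[\xi^{(j)}]-\xi_j=z[\xi^{(j+1)}]$, we obtain
$$x'=2K+(1-\theta)[\xi]+\theta[\xi^{(j+1)}]>K,\qquad \tau-B(u-k)=q'L+[\xi^{(j+1)}]<K.$$
The successor is $\langle q',\xi,j+1\rangle$.

**Case 3: $k>\kappa$.** Here $\tau-B(u-k)\ge25K$ and $x'\le7K$, so $u'=x'=y+\alpha u+c$. There are four possibilities.

- The symbol writes $d$ and $q=\omega$. Then $u'=\omega L+d+z^2[\xi]$. The successor is $\langle\omega,(d,0,\xi_0,\xi_1,\dots),0\rangle$.
- The symbol is merge, which forces $q=1$. Then $u'=\iota L+(1-\theta)[\xi]-(1+z)[\xi^{(j)}]$. The successor is $\langle\iota,M_j(\xi),0\rangle$.
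- The symbol writes and $q<\omega$. Then $u'\ge y>g_q-L\ge K$, so the successor lies in $T_+$.
- The symbol is a read with source $\tilde q\ge q$. Then $u'\ge(g_q-L)+(2K-g_{\tilde q}-L)\ge K$, so the successor again lies in $T_+$.

Until it enters the trap or reaches $q=0$, a run therefore proceeds as follows. It builds $\langle\omega,\hat d,0\rangle$ for some $d\in\Gamma^*v_w$. It shifts to $\langle1,\hat d,j\rangle$ for some $j\ge1$. It then merges and follows $\mathcal A$ on $M_j(\hat d)$. Every choice of $d$ and $j$ is possible.

If $U$ halts, Lemma 2 gives a run to some $\langle0,\zeta,i\rangle$ with $\zeta^{(i)}=0$. This proves part 1.

Otherwise every reachable point satisfies (2) or lies in the trap, so $x\ge-4K$. A run that avoids the trap always has $y\le3K$. Suppose that a trapped run has $y>0$ from some time on. Then $u'=\tau-B(u-k)$ at all later steps, so $|u|$ grows exponentially after the next visit to $T_-$. Since $\theta B=1+z$, the quantity $x-\theta u$ changes by a bounded amount at each of these steps. Hence $x\to-\infty$ along the visits to $T_-$, a contradiction. So a trapped run has $y=0$ infinitely often. ∎

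**Theorem 4.** *Consistency is undecidable for RNNs with two neurons.*

*Proof.* Take $\mathcal N_{4K}$, started as in Lemma 3. Give $\uparrow$ the logit $y$ and every other token the logit $0$. The missing mass is
$$1-\sum_sR(s)=\lim_{n\to\infty}\sum_{|s|=n}P(s)=\mathbb E\prod_{t\ge0}(1-p_t).\tag{3}$$
The expectation refers to the *free process*, which draws each token conditioned on its not being $\dashv$, and $p_t$ is the probability of $\dashv$ after $t$ tokens. Identity (3) holds for every RNN. It shows that consistency is equivalent to $\sum_tp_t=\infty$ almost surely (compare Du et al., 2023).

If $U$ does not halt on $w$, then along every infinite string $p_t\ge1/(e^{3K}+|\Sigma|)$ infinitely often. So $R$ is consistent.

If $U$ halts, take the string from part 1 of Lemma 3. Each further $\uparrow$ keeps $u=0$ and increases $y$ by one. The probabilities $1/(1+|\Sigma|e^{-y})$ of these steps have a positive infinite product. So $R$ is inconsistent. ∎

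### One neuron

**Theorem 5.** *Consistency is decidable for RNNs with one neuron.*

*Proof.* Let the updates be $f_a(h)=\sigma(\lambda h+b_a)$, the start state $h_0$, and the normalized logits $e_ah+c_a$. The reachable states are unbounded exactly when $\lambda\ge1$ and $\lambda h_0+\max_ab_a>h_0$. If they are bounded, or if all $e_a\le0$, then $p_t$ is bounded away from zero and $R$ is consistent. Assume that neither holds.

If $\lambda>1$, some reachable state is so large that every later step increases $h$ by at least one. From that state $\sum_tp_t<\infty$, so $R$ is inconsistent.

Let $\lambda=1$. Symbols with $b_a=0$ do not change the state, and almost surely they are drawn only finitely often in succession. Deleting them therefore preserves the probability of termination. If now all $e_a\le0$, then $R$ is consistent. Otherwise let $q_a$ be the distribution proportional to $e^{c_a}$ on the symbols with maximal $e_a$. At large $h$, the free process adds $b_a$ with probability $q_a+O(e^{-\delta h})$ for some $\delta>0$. By Fact A, we can compute the sign of $\mu=\sum_aq_ab_a$. A classical drift argument (Lamperti, 1960) shows that this sign decides the problem.

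If $\mu\le0$, the expected change of $\sqrt h$ is
$$\frac{\mu}{2\sqrt h}-\frac{\sum_aq_ab_a^2}{8h^{3/2}}+O(h^{-5/2}),$$
which is negative above some level $H$. Stopped on entering $[0,H]$, the process $\sqrt{h_t}$ is a nonnegative supermartingale and hence almost surely bounded. This holds from every state, so $h_t\to\infty$ has probability zero. Thus $\sum_tp_t=\infty$ almost surely, and $R$ is consistent.

If $\mu>0$, the increments above some level $H$ are bounded and have conditional mean at least $\mu/2$. Start at a sufficiently high reachable state. By Azuma's inequality and a union bound, with positive probability $h_t\ge H+\mu t/4$ for all $t$. On this event $\sum_tp_t<\infty$, so $R$ is inconsistent. ∎

## 4 Highest-weighted string

For probabilistic automata, finding a most probable string is NP-hard (Casacuberta and de la Higuera, 2000). For RNNs, Chen et al. decide the following problem under the promise of consistency.

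**Best string:** Given an RNN $R$ and a rational $c\in(0,1)$, decide whether some string $s$ has $R(s)>c$.

With two neurons the promise can be dropped, although by Theorem 4 it cannot be tested. The reason is the next lemma, proved in the appendix.

**Lemma 6.** *In a two-neuron RNN, let $a_0a_1\cdots$ be an infinite string with $\inf_tP(a_0\cdots a_{t-1})>0$, and put $h_t=h(a_0\cdots a_{t-1})$. On each parity class of $t$, both $a_t$ and the set of nonzero coordinates of $h_t$ are eventually constant.*

**Theorem 7.** *The best string problem is decidable for RNNs with two neurons, and a highest-weighted string is computable.*

*Proof.* Choose an integer $G$ with $e^{-G}\le c$. Call a prefix $s$ *closed* if $P(s)<c$, or if there are symbols $a,a'$ and diagonal $0/1$ matrices $D,D'$ such that the following hold along the continuation $aa'aa'\cdots$ of $s$:

1. the ReLU acts alternately as $D$ and $D'$;
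2. the logit of the next symbol always exceeds all other logits, including $\ell_\dashv$, by at least $G$.

No string with a closed prefix has weight above $c$. This is clear if $P(s)<c$. In the other case, the string with its end marker must leave the periodic continuation, by a token of probability at most $e^{-G}$.

Closedness is decidable. Fix one of the finitely many choices of $a,a',D,D'$, and replace the ReLU by $D$ and $D'$. The states after $2n$ steps then form the orbit of a rational affine map of the plane. Conditions 1 and 2 say that finitely many affine forms are nonnegative on this orbit. Each form gives a linear recurrence sequence of order at most three, so Fact B applies.

Every infinite string has a closed prefix. If its prefix probabilities tend to zero, this is immediate. Otherwise its next-symbol probabilities tend to one, which eventually gives condition 2, and Lemma 6 gives the periodicity and condition 1. By König's lemma, a search that never extends closed prefixes terminates. We compare the weights of the visited strings with $c$ by Fact A. To find a highest-weighted string, run the search with a rational $c\in(0,R(\varepsilon))$. ∎

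With three neurons, the network can generate a whole computation almost deterministically. We use a tag system, given by a finite set of letters and a production word for each letter. It scans a growing word from position $0$ onward. Positions divisible by $15$ are *active*, and at each active position it appends the production of the letter found there. The appendix proves the following variant of the theorem of Cocke and Minsky (1964).

**Lemma 8.** *There are such a system, a letter $H$, and a computable map from $w$ to initial words of length at least two, such that the scan meets $H$ at an active position if and only if $U$ halts on $w$.*

Schuurmans et al. (2024) also use autoregressive decoding to drive a queue. In our network the queue lies in the digits of the hidden state. A tent map removes digits at the front, the softmax reads them, and the bias of the emitted token writes at the back.

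**Theorem 9.** *For every $\epsilon>0$ there is a three-neuron RNN, with a start state computable from $w$, with the following property. If $U$ halts on $w$, one string has weight above $1-\epsilon$. Otherwise all strings together have weight below $\epsilon$. In particular, the best string problem is undecidable for three neurons and $c=\frac12$.*

*Proof.* **The queue.** Name the tag letters by distinct positive integers congruent to $1$ modulo $30$, all at most $G$. Let $J\ge2$ bound the production lengths, and let $\nu$ be the length of the initial word.

Define a sequence $g_0,g_1,\dots$ that begins with the initial word, and put $e_n=(g_0+\dots+g_{n-1})\bmod15$. Positions $\nu+Jn,\dots,\nu+Jn+J-1$ hold a block $\gamma_{n,0},\dots,\gamma_{n,J-1}$. If $g_n\ne0$ and $e_n=0$, this block is the production of $g_n$ padded with zeros. Otherwise it consists of zeros. Since $e_n$ counts the earlier nonzero entries modulo $15$, deleting the zeros gives the tag process. So $U$ halts on $w$ if and only if $(e_n,g_n)=(0,H)$ for some $n$.

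Choose a multiple $k$ of $12$ with $\beta=2^k>400G^2$. Then $\beta\equiv1\pmod{105}$. Put $Q=105\beta$, and let $\|x\|$ be the distance from $x$ to $Q\mathbb Z$. Define
$$\vartheta_t=2^t\Bigl(15\beta+7\sum_{j<\nu+J\lceil t/k\rceil}g_j\beta^{-j}\Bigr),\qquad N(e,g)=15\beta+7\beta e+7g.$$

**Reading.** Put $\rho=1/(28G)$, so that $7G/(\beta-1)\le\rho/2$. For $t=kn+i$ with $0\le i<k$,
$$\vartheta_t\equiv2^i\bigl(N(e_n,g_n)+7g_{n+1}/\beta+r_t\bigr)\pmod Q,\qquad0\le r_t\le\frac{7G}{\beta(\beta-1)}.$$
If $i=0$, the right side is within $\rho/2$ of $N(e_n,g_n)$, which is odd exactly when $g_n\ne0$.

If $i\ge1$, it is within $\rho/2$ of an even integer plus $7g_{n+1}/2^{k-i}$. This fraction either lies in $[0,\frac12]$ or has an odd numerator and an even denominator below $14G$. In both cases it is at distance at least $2\rho$ from every odd integer.

Call $t$ a *reading time* if $t=kn$ and $g_n\ne0$. Since $Q$ is even, we have shown:

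- At a reading time, $\|\vartheta_t\|$ is within $\rho/2$ of the odd integer $\|N(e_n,g_n)\|$.
- At any other time, $\|\vartheta_t\|$ is at distance at least $3\rho/2$ from every odd integer.

Moreover, $\|N(e,g)\|$ determines $(e,g)$. Indeed, all numbers $N(e,g)$ are $1$ modulo $7$, so no two are opposite modulo $Q$. They are also distinct modulo $Q$, because $0\le\beta e+g<15\beta$.

**Writing.** At other than reading times, $\vartheta_{t+1}=2\vartheta_t$. At a reading time $t=kn$, we have $\vartheta_{t+1}=2\vartheta_t+\delta_n$, where
$$\delta_n=14\beta^{-\nu-(J-1)n}\sum_{l<J}\gamma_{n,l}\beta^{-l}\in[0,1).$$
The number $2N(e,g)=(60+28e)\beta/2+14g$ is at distance at least $\beta/2-14G>2$ from $(Q/2)\mathbb Z$, since $7\nmid60+28e$. So $\|\cdot\|$ has a constant slope $\chi(e,g)=\pm1$ within distance $2$ of it. Hence $\|\vartheta_{t+1}\|=\|2\vartheta_t\|+\chi(e_n,g_n)\delta_n$.

Put $\mu=2^{J-1}$. The three neurons will hold
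$$S_t=\beta^\nu\mu^t,\qquad u_t=S_t\|\vartheta_t\|,\qquad y_t=\sigma(u_t-QS_t/4).$$
Because $\|2x\|=2\|x\|-4\sigma(\|x\|-Q/4)$, they obey
$$S'=\sigma(\mu S),\qquad u'=\sigma\bigl(\mu(2u-4y)+b\bigr),\qquad y'=\sigma\bigl(\mu(2u-4y-QS/4)+b\bigr).$$
Here $b=0$, except that at reading times
$$b=S_{t+1}\,\chi(e_n,g_n)\,\delta_n=14\mu\,\chi(e_n,g_n)\sum_{l<J}\gamma_{n,l}\beta^{-l}.$$
This number depends only on $(e_n,g_n)$. We denote it by $b(e_n,g_n)$.

**Predicting.** Let $x_1<\dots<x_M$ be the numbers $N\pm\rho$ for odd $N\in[0,Q/2]$. They cut the line into intervals numbered $0,\dots,M$, which we use as tokens. The interval around $\|N(0,H)\|$ is $\dashv$. The interval around any other $\|N(e,g)\|$ carries $b=b(e,g)$, and the remaining intervals carry $b=0$. Token $i$ has the logit
$$\Lambda\sum_{j=1}^i(u-x_jS).$$

Call the token whose interval contains $\|\vartheta_t\|$ *intended*. If all earlier tokens were intended, the state is $(S_t,u_t,y_t)$. Consecutive logits then differ by $\Lambda S_t(\|\vartheta_t\|-x_i)$, so the intended token leads all others by at least $\Lambda2^t\rho/2$. The probability of ever deviating is therefore at most $M\sum_{t\ge0}e^{-\Lambda2^t\rho/2}$. This is below $\epsilon$ for a large integer $\Lambda$ independent of $w$. The intended sequence reaches $\dashv$ if and only if $U$ halts on $w$. ∎

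## 5 Equivalence

Equivalence of probabilistic automata is decidable in polynomial time (Tzeng, 1992).

**Equivalence:** Decide whether two given RNNs $R$ and $R'$ assign the same weight to every string.

**Theorem 10.** *Equivalence is undecidable for consistent two-neuron RNNs, even if they share their transition matrix.*

*Proof.* Compare $\mathcal N_{4K}$ and $\mathcal N_{5K}$, both started as in Lemma 3. In $\mathcal N_C$, let $\ell_\dashv$ be the first neuron minus $C$, and let all other logits be $0$. Both RNNs are consistent, since $\ell_\dashv\ge-5K$.

If $U$ does not halt on $w$, both networks follow (1) on all strings. Both then have $\ell_\dashv=x$, so they are equivalent.

If $U$ halts, take the string $s$ from part 1 of Lemma 3. One $\downarrow$ leads to $u=x\in[-3K,-K]$. A second leads to $x'=\alpha x-4K\in(-5K,-4K)$, where only $\mathcal N_{4K}$ clips its first neuron. So $s{\downarrow}{\downarrow}$ has equal prefix probabilities in the two networks but different termination probabilities. ∎

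For inconsistent RNNs, it is not immediate that equal weights force equal predictions. The appendix proves this for one neuron.

**Lemma 11.** *Equivalent RNNs have the same normalized logits on all strings if they are consistent, or if each has one neuron.*

**Theorem 12.** *Equivalence is decidable for RNNs with one neuron.*

*Proof.* Use the notation of Theorem 5, with primes for $R'$. By Lemma 11, we must test whether the normalized logits always agree. This is trivial if all slopes $e_a,e'_a$ vanish. Otherwise we may assume that some $e'_a\ne0$. Equality of that logit forces $h'(s)=\varphi(h(s))$ for a known affine function $\varphi$.

Let $S$ be the set of reachable states of $R$. The networks are equivalent if and only if $h'_0=\varphi(h_0)$ and $S\subseteq Y$, where $Y$ is the closed set of all $h\ge0$ satisfying
$$e_ah+c_a=e'_a\varphi(h)+c'_a,\qquad\varphi(f_a(h))=f'_a(\varphi(h))\qquad(a\in\Sigma).$$

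Suppose that $S$ is infinite and $S\subseteq Y$. We claim that $Y$ is an interval. The affine equations define intervals, and so do the others if $\varphi$ is constant.

Let $\varphi$ be nonconstant. Some $f_a$ takes infinitely many values on $S$. At infinitely many of the corresponding states both $f_a(h)$ and $f'_a(\varphi(h))$ are positive, so $\lambda=\lambda'\ne0$. For every $a$, each of $\varphi\circ f_a$ and $f'_a\circ\varphi$ is then constant on a half-line and has the same nonzero slope on its complement. Their difference is monotone, convex or concave, so its zero set is an interval or has two points. The zero set contains $S$, so it is an interval. This proves the claim.

Since each $f_a$ is monotone and continuous, the closed convex hull of $S$ is then an interval inside $Y$ that contains $h_0$ and is mapped into itself by every $f_a$.

The algorithm first checks $h'_0=\varphi(h_0)$. It then decides, in linear real arithmetic, whether such an invariant interval exists, bounded or not. If so, it accepts. If not, then $S$ is finite or $S\not\subseteq Y$, and a breadth-first enumeration of $S$ terminates with the answer. ∎

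## 6 Minimization

Automata with weights in a field can be minimized by linear algebra (Schützenberger, 1961).

**Minimization:** Given an RNN $R$ and $n\ge0$, decide whether some RNN with at most $n$ neurons is equivalent to $R$.

**Theorem 13.** *Minimization is undecidable for consistent RNNs with three neurons, and decidable for RNNs with one.*

*Proof.* An RNN without neurons is consistent. By Lemma 11, an RNN is therefore equivalent to one without neurons if and only if its normalized logits are the same on all strings.

Start $\mathcal N_{5K}$ as in Lemma 3. Add a third neuron with start value $0$ and update $\sigma(-4K-x')$, where $x'$ is the affine expression in (1). Use this neuron as $\ell_\dashv$, and set all other logits to $0$. The network is consistent. By the proof of Theorem 10, the new neuron stays at zero on all strings exactly when $U$ does not halt on $w$. So the case $n=0$ is undecidable.

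For one neuron only $n=0$ is nontrivial. Apply Theorem 12 to $R$ and a network with the constant logits $\ell_a(\varepsilon)$. ∎

Idle neurons can always be added, so Theorems 4, 5, 7, 9, 10, 12 and 13 prove Theorem 1.

## 7 Conclusion

We have located the onset of undecidability for ReLU weighted language recognizers:

1. Consistency becomes undecidable at exactly two neurons.
2. The best string problem becomes undecidable at exactly three. At that size, no algorithm can even distinguish a maximum weight near one from a total weight near zero.
3. Equivalence becomes undecidable at exactly two neurons, also for consistent networks.
4. Minimization becomes undecidable at two or three neurons.

A bound on the hidden dimension thus restores exact algorithms only for the very smallest networks. The last threshold remains open, as do the thresholds for unary and binary alphabets.

## Appendix

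### Proof of Lemma 2

Let $\Gamma$ encode a separator $\#$ and the tape cells of $U$, with or without a state attached. A *row* is $\#$ followed by cells, exactly one of which carries a state. Let $v_w$ be $w$ with the start state attached to its first letter.

Let $\zeta=M_j(\hat d)$ with $|d|=n$, and put $d_i=0$ for $i\ge n$ and $\zeta_{-1}=0$. If $j$ is even, then $\zeta_0=\zeta_1$. If $j=2k-1$, then comparing coefficients gives
$$d_i=\zeta_{2i}-\zeta_{2i-1},\qquad d_{i+k}=d_i-\zeta_{2i+1}\qquad(i\ge0),$$
and $\zeta_i=0$ for $i>2n$.

The automaton rejects if $\zeta_0=\zeta_1$. Otherwise it recovers the pairs $(d_i,d_{i+k})$ in order. It stops on reading $\zeta_{2n}$, where it first finds $d_i=0$. It accepts if these finite-state conditions hold:

1. The word $d$ consists of at least two rows. The first carries a halting state. The last is $\#$ followed by blanks and some $v_{w'}$.
2. We have $d_{i+k}=0$ exactly in the last row. Elsewhere, $d_i=\#$ if and only if $d_{i+k}=\#$.
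3. Each row but the last arises by one step of $U$ from the row aligned with it on the second track.

Condition 2 makes the last row, and hence every row, have length $k$. So an accepted $d$ is a halting computation on $w'$, listed backward. If $d$ ends in $v_w$, then $w'=w$, because the last row carries only one state. Conversely, a halting computation on $w$, padded to rows of a common length $k$ and listed backward, is accepted with $j=2k-1$. ∎

### Proof of Lemma 6

The conditional probability of $a_t$ tends to one. Hence
$$\min_{a\in\Sigma_\dashv\setminus\{a_t\}}(E_{a_t}-E_a)\cdot h_t\to\infty,\tag{4}$$
and in particular $|h_t|\to\infty$.

**Symbols.** Let $\phi(h)=\sigma(Wh)$ and $F=\phi\circ\phi$. Then $h_{t+2}=F(h_t)+O(1)$. The *direction* of a nonzero nonnegative vector $(x,y)$ is $y/(x+y)$.

Where it is defined, the direction of $\phi(h)$ is a monotone function of the direction $d$ of $h$. To see this, write it as $\sigma(g)/(\sigma(f)+\sigma(g))$ with $f$ and $g$ affine in $d$. Monotonicity is clear if $f$ and $g$ vary in opposite senses. If they vary in the same sense, the domain is an interval and the function is continuous on it. It is fractional linear on the subinterval where $f,g\ge0$ and locally constant elsewhere, so it is again monotone. Therefore $F$ is nondecreasing on directions.

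The directions on which $E_a\cdot h$ strictly exceeds all other $E_{a'}\cdot h$ form an interval $I_a$. These intervals are disjoint, so they order the symbols for which they are nonempty. By (4), for large $t$ the direction of $h_t$ lies in $I_{a_t}$, and $F(h_t)$ is nonzero with direction in $I_{a_{t+2}}$. So for large $t,t'$,
$$a_t<a_{t'}\quad\text{implies}\quad a_{t+2}\le a_{t'+2}.$$
Suppose that $a_t$ is not eventually constant on a parity class. Let $a$ be the least symbol occurring there infinitely often. There are arbitrarily large $t,t'$ with $a_t=a<a_{t+2}$ and $a_{t'}>a=a_{t'+2}$. This is a contradiction.

**Coordinates.** Write $h_t=(x_t,y_t)$ and fix a parity class. For large $t$ in it, $a_t$ and $a_{t+1}$ are fixed. By symmetry it suffices to show that if $y_t=0$ infinitely often on this class, then $y_t=0$ eventually on it.

If $W_{21}<0$, then for large $t$ the equality $y_t=0$ makes $x_t$ large and so gives $y_{t+1}=0$. The claim follows by induction.

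If $W_{21}=0$, then $y_{t+2}$ is a fixed nondecreasing function of $y_t$. So $y_t$ is eventually monotone on the class, and the claim follows.

Let $W_{21}>0$ and $D=\det W$. Whenever $y_{t+1}>0$, eliminating $x_t$ gives $y_{t+2}=\sigma(\Phi(y_{t+1},y_t))$, where
$$\Phi(Y,y)=\sigma(W_{11}Y-Dy+\gamma)+W_{22}Y+\gamma'$$
for constants $\gamma,\gamma'$. Consider the infinitely many $t$ in the class with $y_{t+2}=0$. Along them $x_{t+2}\to\infty$. Also $W_{21}x_{t+1}+W_{22}y_{t+1}$ is bounded above, which forces $y_{t+1}\to\infty$. We claim that for large such $t$,
$$\Phi(y_{t+1},0)\le\Phi(y_{t+1},y_t)\le0.$$
This is clear if $D\le0$. If $D>0$, then
$$W_{21}x_{t+2}=W_{11}(W_{21}x_{t+1}+W_{22}y_{t+1})-Dy_{t+1}+O(1)$$
forces $W_{11}<0$. The ReLU term of $\Phi(y_{t+1},0)$ then vanishes, and the claim follows again.

The function $\Phi(\cdot,0)$ is eventually affine and is nonpositive at arbitrarily large arguments. So it is nonpositive at all large arguments. If $y_t=0$ for a large $t$ in the class, then $y_{t+1}$ is large and hence $y_{t+2}=0$. Induction completes the proof. ∎

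### Proof of Lemma 8

There is a fixed two-counter machine, with one halting state and an initial configuration computable from $w$, that halts exactly when $U$ halts on $w$ (Minsky, 1967). Encode its counters $i,j$ as $n=3^i5^j$. A step takes $(q,n)$ to $(q',rn)$, where $q'$ and $r\in\{1,3,5,\frac13,\frac15\}$ depend only on $q$ and $e=n\bmod15$. Thus $rn=A\lfloor n/15\rfloor+C$ with the nonnegative integers $A=15r$ and $C=re$.

For a letter $X$, write $\overline X=X\square^{14}$, where $\square$ is a filler letter. Represent $(q,n)$ by the word $\overline{H_q}\,\overline{X_q}^{\,n}$, beginning at an active position. For nonhalting $q$, use the productions
$$\begin{aligned}
H_q&\to H'_q,&H'_q&\to H_{q,14}\cdots H_{q,0},&H_{q,e}&\to\square^{14-e}\,\overline{H_{q'}}\,\overline{X_{q'}}^{\,C},\\
X_q&\to X'_q,&X'_q&\to X_{q,14}\cdots X_{q,0},&X_{q,e}&\to\overline{X_{q'}}^{\,A}.
\end{aligned}$$
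All other productions are empty.

Scanning the word for $(q,n)$ appends $H'_q(X'_q)^n$, beginning at an active position. Scanning that word appends one $H$-block and $\lfloor n/15\rfloor$ $X$-blocks, beginning at a position congruent to $e+1$ modulo $15$. The active letters in these blocks are $H_{q,e}$ and $X_{q,e}$. They append $14-e$ inactive fillers and then the word for $(q',rn)$, beginning at an active position. Take $H=H_q$ for the halting state $q$. ∎

### Proof of Lemma 11

A consistent RNN has $P(s)=\sum_{s'}R(ss')$, so its weights determine its predictions and hence its normalized logits. Equivalent RNNs have the same total mass. It remains to treat two inconsistent one-neuron RNNs. By the proof of Theorem 5, each has recurrent weight at least one and some positive logit slope. We put $e_\dashv=0$.

Let $Z(s)=\sum_{a\in\Sigma_\dashv}e^{\ell_a(s)}$ with normalized logits. Then $R(\varepsilon)=1/Z(\varepsilon)$ and $R(sa)/R(s)=e^{\ell_a(s)}/Z(sa)$. Equivalence therefore gives $Z(s)=e^{r(s)}Z'(s)$, where
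$$r(\varepsilon)=0,\qquad r(sa)=\ell_a(s)-\ell'_a(s).$$
We must show that $r=0$. By Fact A, for every $s$ there is a permutation $\pi$ of $\Sigma_\dashv$ with
$$\ell_{\pi(a)}(s)=\ell'_a(s)+r(s)\qquad(a\in\Sigma_\dashv).\tag{5}$$
Summing over $a$ gives $\sum_{a\in\Sigma}r(sa)=(|\Sigma|+1)\,r(s)$. Suppose that $r\ne0$. After exchanging the networks if necessary, $r$ takes a negative value, and this identity makes it unbounded below.

By (5), the largest logit minus the smallest is the same in both networks. In each network this difference is a continuous function of the state that is eventually affine and strictly increasing. So $h'(s)$ is bounded where $h(s)$ is bounded, and it is a fixed increasing affine function of $h(s)$ where $h(s)$ is large.

Now $r(s)=\max_a\ell_a(s)-\max_a\ell'_a(s)$ is unbounded below. It follows that $h(s)$ is unbounded and that $r(s)=\kappa h(s)+\kappa_0$ for large $h(s)$, with $\kappa<0$.

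Choose a permutation $\pi$ that occurs in (5) for arbitrarily large $h(s)$. For these $s$, we have $\ell_{\pi(\dashv)}(s)=r(s)$, and $\ell_a(s)-\ell_{\pi(a)}(s)=r(sa)-r(s)$ for $a\in\Sigma$. Comparing slopes in $h(s)$ gives
$$e_{\pi(\dashv)}=\kappa,\qquad e_a-e_{\pi(a)}=\kappa(\lambda-1)\quad(a\in\Sigma).$$
The $|\Sigma|$ equal differences $e_a-e_{\pi(a)}$ sum to $e_{\pi(\dashv)}-e_\dashv=\kappa<0$. So $e_a<e_{\pi(a)}$ for every $a\in\Sigma$. The largest slope is then $e_\dashv=0$, contradicting the existence of a positive slope. ∎
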